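# Calibrated Model Risk without a Sensitivity: Smooth Counterexamples with Two Assets or Three Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case price of a claim over the martingales that have prescribed marginals and lie in an adapted Wasserstein ball of order $p>1$. For one asset and two dates, under uniform density bounds and an irreducibility condition, Sauldubois [10] proved that this price has a derivative at radius zero, equal to the value $S$ of a semi-static hedging problem. We show that with at least two assets, or at least three dates, the derivative can fail to exist. In our examples the payoff is smooth, and the model has a smooth, strictly positive density and the marginals of the Bachelier model. The limit points of the difference quotient always lie in $[0,S]$, and we make it oscillate across an arbitrarily large part of this interval. The examples obey density bounds on compact sets, but not uniform ones.

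## 1 Introduction

**Sensitivity of Model Risk.** The model risk of a claim can be measured by maximizing its price over a ball of radius $r$ around a reference model and expanding the result at $r=0$. The first-order term was computed by Bartl, Drapeau, Obłój & Wiesel [2] for Wasserstein balls and by Bartl & Wiesel [3] for adapted Wasserstein balls. Jiang & Obłój [6] and Sauldubois & Touzi [12] added a martingale constraint. Higher-order terms are studied in Sauldubois [11].

**Calibration and Semi-Static Hedging.** When vanilla options are traded at every date, the competing models must also reproduce the marginals of the reference model $\mu$. For a payoff $c$, the expected sensitivity is then
$$S=\inf_H\|\partial_x^{\rm ad}(c+H)\|_{\mathbb L^{q}(\mu)},\qquad q=\frac p{p-1},$$
where $H$ runs over semi-static hedges with bounded smooth positions and $\partial_x^{\rm ad}$ is the adapted gradient.

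Sauldubois [10, Proposition 3.5] proves this formula for one asset and two dates under three conditions:

- the transition density is bounded above, and almost surely bounded away from zero;
- the second marginal has a continuous positive density on a compact interval;
- only constants are functions both of $X_1$ and of $X_2$.

The multidimensional case is left open in [10, Remark 3.6], where the obstacle mentioned is the linearization of a Monge–Ampère equation. One might therefore hope that smoothness and positivity of the model suffice in general.

**Our contribution: smooth models with no sensitivity.** We prove that they suffice only for one asset and two dates. In every other case we construct a smooth positive model with Gaussian marginals and two sequences of radii tending to zero. Along the first, the worst-case gain is almost $Sr$. Along the second, a semi-static hedge reduces it to an arbitrarily small prescribed fraction of $Sr$.

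The model contains an infinite chain of small pieces. Most of them are *doublers*: a hedge that holds $K$ shares on one side must hold $2K$ on the other. Dually, a displacement of mass that crosses a doubler is halved. Doublers can be built with two assets, because a gradient has no circulation, and with three dates, because the hedging equation has three unknowns. At sparse positions we insert *valves*, which transmit only small displacements. At some radii the adversary can run a displacement down the chain and absorb the remainder cheaply. At other radii a valve saturates first, and a vanilla payoff with a concave kink lets the hedge stop there.

Several known phenomena are related. Outcomes of semi-static strategies need not form a closed space, by Acciaio, Larsson & Schachermayer [1]. Martingale transport in dimension $d\ge2$ is unstable under changes of the marginals, by Brückerhoff & Juillet [5]; Mattesini & Wiesel [8] give conditions that restore stability. Beiglböck, Hasenbichler & Pammer [4] show that the Jensen gap of a non-integrable convex function can depend on the coupling. These results do not concern the expansion in the radius at fixed marginals. The doublers are inspired by the failure of truncation in second-order Sobolev spaces, see Maz'ya & Netrusov [9], and by the contrast between sums of two and of three univariate functions, see Kłopotowski, Nadkarni & Bhaskara Rao [7].

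## 2 Notations and Definitions

Fix $p>1$, $q=p/(p-1)$, a number of assets $d\ge1$ and a number of dates $N\ge2$. Let $\mathbb X=(\mathbb R^d)^N$. For a finite measure $\mu$ on $\mathbb X$, we write $\mu_t$ for its marginal at date $t$, $\mu_{12}$ for its marginal on the first two dates, and $\mu(c)=\int c\,d\mu$. Measures are identified with their densities. The Bachelier model $\gamma$ is the law of a standard Brownian motion at times $1,\dots,N$, and $\gamma_t=\mathcal N(0,tI_d)$ for every $t>0$.

**Definition 2.1.** A coupling $(X,X')$ is *causal* if, for every $t$, $X'_{1:t}$ and $X$ are conditionally independent given $X_{1:t}$. It is *bi-causal* if $(X',X)$ is causal too. With $\Delta_t=X'_t-X_t$, set
$$\mathbb W_p^{\rm ad}(\mu,\mu')^p=\inf\Big\{\sum_t\mathbb E|\Delta_t|^p:\ X\sim\mu,\ X'\sim\mu',\ (X,X')\text{ bi-causal}\Big\}.$$

A *hedge* is a function
$$H(x)=\sum_{t=1}^Nf_t(x_t)+\sum_{t=1}^{N-1}h_t(x_{1:t})\cdot(x_{t+1}-x_t),\qquad f_t,h_t\in C^1_b.$$
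We put $h_0=h_N=0$. Let $\mu$ be a martingale law with finite $p$-th moment, and let $c\in C^1_b(\mathbb X)$. Following [10], define
$$\underline G(r)=\sup\{\mu'(c):\ \mu'\text{ martingale},\ \mu'_t=\mu_t\text{ for all }t,\ \mathbb W_p^{\rm ad}(\mu,\mu')\le r\},$$
$$\overline G(r)=\inf_H\ \sup_{\mathbb W_p^{\rm ad}(\mu,\mu')\le r}\{\mu'(c)+(\mu'-\mu)(H)\}.$$
Both equal $\mu(c)$ at $r=0$. Their difference quotients $\underline D(r)=(\underline G(r)-\mu(c))/r$ and $\overline D(r)=(\overline G(r)-\mu(c))/r$ satisfy $0\le\underline D\le\overline D$. With $\nabla_t$ the gradient in $x_t$, the candidate sensitivity is
$$S=\inf_H\Big(\sum_t\big\|\mathbb E[\nabla_tc\,|X_{1:t}]+\nabla f_t+h_{t-1}-h_t\big\|_{\mathbb L^q(\mu)}^q\Big)^{1/q}.\tag{2.1}$$
For $(d,N)=(1,2)$, this is the quantity in [10, Proposition 3.5].

Call a coupling *admissible* if $X\sim\mu$ is a martingale in the filtration of $(X,X')$. Causal couplings are admissible. For an admissible coupling, $\mathbb E[h_t(X')\cdot(X_{t+1}-X_t)]=0$, and hence
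$$\mathbb E[H(X')-H(X)]=\mathbb E\Big[\sum_t\big(f_t(X'_t)-f_t(X_t)\big)+\sum_{t<N}h_t(X')\cdot(\Delta_{t+1}-\Delta_t)\Big].\tag{2.2}$$
A first-order expansion of (2.2), causality and Hölder's inequality give the usual bound
$$\limsup_{r\downarrow0}\overline D(r)\le S.\tag{2.3}$$

## 3 Main Results

**Theorem 3.1.** *Let $p>1$, $(d,N)\ne(1,2)$ and $0<\eta<1/2$. There exist a martingale law $\mu$ and a payoff $c\in C_b^\infty$, depending only on $(x_1,x_2)$, with the following properties.*

*(i) The law $\mu$ has a $C^\infty$, strictly positive density on $\mathbb X$. It satisfies $\mu_t=\gamma_t$ for all $t$ and lies within $\eta$ of $\gamma$ in total variation.*

*(ii) We have $S>0$ and*
$$\liminf_{r\downarrow0}\overline D(r)\le\eta S,\qquad\limsup_{r\downarrow0}\underline D(r)\ge(1-\eta)S.$$

*In particular, neither $\underline G$ nor $\overline G$ is differentiable at $0$.*

The remaining case must be excluded, as the following complement shows. Its proof is in Appendix A.

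**Proposition 3.2.** *Let $(d,N)=(1,2)$ and $c\in C_b^1$. If the martingale law $\mu$ has a finite $p$-th moment and a continuous, strictly positive density on $\mathbb R^2$, then $\underline G'(0)=\overline G'(0)=S$.*

**Remark 3.3.**

- Our transition densities are bounded above and away from zero on compact sets. Positivity also gives the third condition of [10], see [10, Appendix A]. Thus the local versions of all the assumptions of [10] hold. We make no claim about higher-dimensional models with uniform bounds, or about $\gamma$ itself.
- No additional condition on the marginals can restore the formula unless it excludes the Bachelier marginals.
- Using the Euclidean cost $|X-X'|^p$ on $\mathbb X$ changes the distance by a factor bounded in terms of $N$ and $p$. Since $\eta$ is arbitrary, non-differentiability holds for that convention too.

## 4 Proofs

### 4.1 A Reduction to Two Cases

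**Proposition 4.1.** *Let $(d,N)\in\{(2,2),(1,3)\}$ and $\varepsilon>0$. There exist a martingale law $\mu$ satisfying Theorem 3.1 (i) with $\eta=\varepsilon$, and $c\in C_c^\infty(\mathbb R^{2d})$, such that:*

*(a) $\|\nabla_1c\|_q\le\varepsilon$ and $\|\nabla_2c\|_q\le1+\varepsilon$.*

*(b) There are radii $r_k\to0$ and hedges $H_k$ such that*
$$\mathbb E[(c+H_k)(X')-(c+H_k)(X)]\le\varepsilon r_k$$
*for every admissible coupling with $\max_t\|\Delta_t\|_p\le2r_k$.*

*(c) There are positive $s_k\to0$ and martingale laws $\mu^k$ with the marginals of $\mu$ such that $\mu^k(c)-\mu(c)=s_k$. Moreover, some bi-causal coupling of $\mu$ and $\mu^k$ has $\Delta_1=0$ and $\max_t\|\Delta_t\|_p\le(1+\varepsilon)s_k$.*

We first deduce the theorem.

**Proof of Theorem 3.1.** Start from the case $(2,2)$ if $d\ge2$, and from $(1,3)$ otherwise. Add the missing assets as independent Bachelier coordinates, and the missing dates by independent standard Gaussian increments. This preserves (i).

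The projection of a causal coupling onto the original coordinates is admissible, so (b) gives $\overline D(r_k)\le\varepsilon$. Extend the couplings in (c) by using the same added noise in both models. They remain bi-causal, and $\Delta_t$ does not change at the added dates. With $\kappa=(N-1)^{-1/p}$, we obtain from (2.3)
$$S\ge\limsup_{r\downarrow0}\underline D(r)\ge\frac\kappa{1+\varepsilon}.$$
Finally, take $f_t=0$, $h_1=0$ and $h_t=\frac{N-t}{N-1}\nabla_2c$ for $t\ge2$ in (2.1). By (a), $S\le\varepsilon+\kappa(1+\varepsilon)$. A small enough $\varepsilon$ gives (ii). $\square$

### 4.2 Construction of the Model

From now on $(d,N)\in\{(2,2),(1,3)\}$. Fix $\theta\in(0,1/10)$, and set $A=\lceil6/\theta\rceil$ and $a=p(2q+3)$. Note that $a/q>2$. Let $n_0$ be a perfect square, large in terms of $p$ and $\theta$.

Constants $C$ depend only on $p$ and $\theta$, while the constant in $O(\theta)$ depends only on $p$. The notation $o(1)$ refers to $n_0\to\infty$ and is uniform in all other indices. We ignore Lebesgue null sets.

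The chain has one *stage* for each integer $n\ge n_0$. Stage $n$ is a *valve* if $n$ is a perfect square and a *doubler* otherwise. The valve $n_0$ is the *root*. Put $K_{n_0}=2^{n_0}$, and let $K_{n+1}=K_n$ for a valve and $K_{n+1}=2K_n$ for a doubler. Define
$$m_n=n^aK_n^{-q},\qquad\delta_n=n^{-2a},\qquad\sigma_n=\begin{cases}n^{-a}/\theta&\text{at the root},\\ n^{q-a}&\text{at the other valves},\\ 1&\text{at doublers}.\end{cases}$$

**Charts.** A *chart* is a map $\Phi(w)=b+\lambda w$ on $[-20,20]^d$, which we also identify with its image. At date $t$, stage $n$ has $2d$ *outer* charts, with centres $\pm A^t(\log n)e_i$. If $t=3$, or if $t=2$ and $n$ is a valve, it also has two *inner* charts, with centres $\pm\log(n^{A^{t-2}}+\frac12)e_1$.

Each inner chart has weight $\pi=1/4$. The outer charts have equal weights $\pi$, chosen so that the weights at a given stage and date sum to one. The *scale* $\lambda$ is defined by
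$$\pi m_n=(1-\delta_n)\gamma_t(b)\lambda^d.\tag{4.1}$$

**Lemma 4.2.**

*(i) Every scale of stage $n$ is at most $e^{-n/6}$. The charts of a given date are disjoint.*

*(ii) Let $k$ be a valve and $\lambda_k^*$ the scale of its two inner charts at date $2$. Every other chart of a stage $n\le k$ satisfies $\lambda_k^*/\lambda\le Ce^{-\frac12\log^2k}$.*

*(iii) Let $k+1>n_0$ be a perfect square, and let $\ell_k$ be the smallest scale of stage $k$ at dates $t\ge2$. Every chart of a stage $n\le k$ at a date $t\ge2$ satisfies*
$$K_km_k\ell_k\le CK_nm_n\sigma_n^2\lambda.$$

The proof is deferred to Subsection 4.6.

**Particles.** Let $Q=[-10,10]^d$, and let $\beta_0$ be a smooth even probability density supported in the unit ball. To *place* $w\in Q$ at date $t$ in stage $n$ is to draw one of the corresponding charts $\Phi$ according to the weights, draw $\xi\sim\beta_0$, and return $\Phi(w+\delta_n\xi)$. We write $[V]_n=\mathbb E\,V(\cdot+\delta_n\xi)$ for the associated mollification.

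Draw a *label* $(n,\omega)$, $\omega\in Q$, from the finite measure $m_n\,d\omega$. Given the label, draw $X_1,\dots,X_N$ independently. For $t\ge2$, $X_t$ is obtained by placing a point $W_t$ in stage $n$. The following rules define $W_t$, together with three cells $E^{\rm in},E^{\rm out},E^0\subset Q$.

*Valve.* Take $E^{\rm in}=[-1,0]\times[0,1]^{d-1}$, $E^{\rm out}=[0,1]^d$ and $E^0=\emptyset$. At the root, exchange the definitions of $E^{\rm in}$ and $E^0$. Set $W_2=\omega$, with one exception: if the chart drawn at date $2$ is inner and $\omega\in[-\sigma_n,\sigma_n]\times[0,1]^{d-1}$, then with probability $\theta$ we *flip* the sign of the first coordinate. If $N=3$, $W_3$ is uniform on $Q$.

*Doubler, $d=2$.* Consider the belt $\mathcal B=([0,6]\times[0,3])\setminus((1,5)\times(1,2))$. Take $E^{\rm in}=[2,4]\times[0,1]$ and $E^{\rm out}=[2,3]\times[2,3]$, and let $E^0$ be the rest of $\mathcal B$. Set $W_2=\omega$.

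*Doubler, $N=3$.* Let $J_-=[0,2]$ and $J_+=[2,4]$. Set $W_2=W_3=\omega$ outside $[0,4]$. On $[0,4]$ use the following table.

| $\omega\in$ | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ |
|---|---|---|---|---|
| cell | $E^{\rm out}$ | $E^{\rm in}$ | $E^{\rm in}$ | $E^0$ |
| $W_2$ uniform on | $J_-$ | $J_-$ | $J_+$ | $J_+$ |
| $W_3$ uniform on | $J_+$ | $J_-$ | $J_+$ | $J_-$ |

Given the chart, each rule $\omega\mapsto W_t$ preserves Lebesgue measure on $Q$.

The first date links consecutive stages. A label $(n,\omega)$ has *colour* $n$, $n+1$ or $0$ when $\omega$ lies in $E^{\rm in}$, $E^{\rm out}$ or $E^0$ respectively. Other labels have no colour. We draw $X_1$ as follows.

- For a label without colour, place $\omega$ at date $1$ in stage $n$.
- For colour $0$, draw $X_1\sim\beta_0$.
- For colour $i\ne0$, draw a fresh label $(n',\omega')$ conditioned to have colour $i$, and place $\omega'$ at date $1$ in stage $n'$. Call the resulting law $\beta_i$.

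The resampling in the last case does not alter the marginal of $X_1$. A *particle* is a label together with all these draws.

**The martingale property.** We use a linear tilt, as in [8, Example 1.2]. Let $\bar x_t$ and $\Sigma_t$ be the mean and covariance of $X_t$ given the label. Let $\alpha$ be the measure obtained by weighting each particle by
$$\prod_{t<N}\Big(1+(X_t-\bar x_{t+1})\cdot\Sigma_{t+1}^{-1}(X_{t+1}-\bar x_{t+1})\Big).\tag{4.2}$$
The centres come in opposite pairs of equal weight, so $|\bar x_t|\le Ce^{-n/6}$. Also
$$|X_t|\le A^t\log(n+1)+1,\qquad\Sigma_{t+1}\ge\tfrac15(A^{t+1}\log n)^2I_d.$$
Hence every factor in (4.2) lies in $[1-\theta,1+\theta]$.

The $t$-th factor integrates to one in $X_{t+1}$ and gives $X_{t+1}$ the conditional mean $X_t$. Thus $\alpha$ is a martingale measure. Given the label, the tilt leaves the law of $X_1$ unchanged, and for $t\ge2$ it multiplies that of $X_t$ by $1+(\bar x_1-\bar x_t)\cdot\Sigma_t^{-1}(x-\bar x_t)$. By (4.1), in a chart of stage $n$,
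$$\alpha_t(\Phi(w))=\big(1+O(e^{-n/7})\big)(1-\delta_n)\,\gamma_t(\Phi(w))\,[\mathbf 1_{Q_t}]_n(w),\tag{4.3}$$
where $Q_1=Q\setminus E^0$ and $Q_t=Q$ for $t\ge2$. Outside the charts, $\alpha_1=o(1)\beta_0$ and the other marginals vanish.

Each stage has a smooth density, and only finitely many stages meet a given compact set. So $\alpha$ has a smooth density.

**Lemma 4.3.** *There is a martingale measure $\nu$, with a smooth strictly positive density, such that $\mu:=\alpha+\nu$ has marginals $\gamma_t$ and lies within $2\theta$ of $\gamma$ in total variation. Moreover, for every $x_1$, the function $\nu_{12}(x_1,\cdot)$ is proportional to $\gamma_2-\alpha_2$ on each chart of date $2$.*

This proof is also deferred to Subsection 4.6. The law $\mu$ is our model. We keep the particle variables on the part $\alpha$, and any expression involving them is understood to vanish on the part $\nu$.

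### 4.3 The Payoff

We shall use finitely many fixed vector fields $V$. Each is bounded, supported in $[-8,8]^d$, and has a bounded derivative off finitely many segments (points, if $d=1$). For a chart $\Phi$ of stage $n$, put $V^\Phi=[V]_n\circ\Phi^{-1}$, extended by zero.

**Lemma 4.4.** *Let $\Phi$ be a chart of stage $n$ at date $t$. If $t=1$, assume that $V=0$ on $E^0$. Let $U=V(w)$ when $X_t$ was obtained by placing $w$ through $\Phi$, and $U=0$ otherwise. Then*
$$K_n\|V^\Phi(X_t)-U\|_q\le Cn^{-a/q}.$$

**Proof.** Uniformly in $|\xi|\le1$, we have $\int|[V]_n(w+\delta_n\xi)-V(w)|^qdw\le C\delta_n$. So the part $\alpha$ contributes at most $Cm_n\delta_n$ to the $q$-th moment.

By (4.3), $\nu_t\le2\delta_n\gamma_t$ on the support of $V^\Phi$, except when $t=1$ and $w$ is within $\delta_n$ of $E^0$. In that region $[V]_n$ is nonzero on a set of volume at most $C\delta_n$. So $\nu$ also contributes at most $Cm_n\delta_n$. Finally, $K_n^qm_n\delta_n=n^{-a}$. $\square$

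These errors sum to $o(1)$ over all charts. We write $U\simeq U'$ when $\|U-U'\|_q=o(1)$.

Fix a smooth $\chi\ge0$, equal to $1$ on $[-2,2]^d$ and supported in $[-3,3]^d$. With $w^1$ the first coordinate of $w$, set
$$F^-(w)=\min(w^1,0)\chi(w),\qquad F^+(w)=\max(w^1,0)\chi(w).$$
Let $\psi^\pm=\lambda_{n_0}^*[F^\pm]_{n_0}\circ\Phi^{-1}$ on the two inner charts of the root at date $2$, and $\psi^\pm=0$ elsewhere.

Choose two smooth cutoffs with values in $[0,1]$. The first, $\chi_0$, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. The second, $\chi_1$, equals $1$ on the support of $\beta_{n_0+1}$. In chart coordinates, $\chi_1$ has gradient at most $C/\delta_{n_0}$ and vanishes beyond distance $3\delta_{n_0}$ from the cells of colour $n_0+1$. Define
$$c(x_1,x_2)=K_{n_0}\big(\chi_1(x_1)\psi^-(x_2)-\chi_0(x_1)\psi^+(x_2)\big).$$

**Proof of Proposition 4.1 (a).** For a root particle, $\chi_0(X_1)=\mathbf 1_{E^0}(\omega)$. Also $\chi_1(X_1)=\mathbf 1_{E^{\rm out}}(\omega)$, unless $\omega$ lies in a set of volume $C\delta_{n_0}$. Applying Lemma 4.4 and distinguishing flipped from unflipped particles, we get
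$$\nabla_2c\simeq K_{n_0}\big(\nabla F^+(\omega)-\nabla F^+(W_2)\big)\mathbf 1_{\{n=n_0\}}.\tag{4.4}$$
The right side has modulus $K_{n_0}$ on flipped root particles and vanishes elsewhere. Before the tilt, these particles have mass $\theta m_{n_0}\sigma_{n_0}=K_{n_0}^{-q}$. Hence $\|\nabla_2c\|_q\le1+\theta+o(1)$.

Next, $|\psi^\pm|\le C\lambda_{n_0}^*$, and $c$ is supported on a set of mass at most $Cm_{n_0}$. The date-$1$ scales of stages $n_0$ and $n_0+1$ are comparable. So Lemma 4.2 (ii) gives
$$\|\nabla_1c\|_q\le Cn_0^{a/q+2a}e^{-\frac12\log^2n_0}=o(1).\qquad\square$$

### 4.4 A Hedge that Stops at a Valve

**Proof of Proposition 4.1 (b).** Fix a valve $k>n_0$ and set
$$r_k=k^{2q+1-a}K_k^{1-q}\lambda_k^*.$$
Call the two inner charts of stage $k$ at date $2$ *critical*. Call the other charts of stages $n\le k$ *ordinary*. Terms with date index $3$ are omitted when $N=2$.

**Step 1. The hedge.** We assign fields $V_1,V_2,V_3$ to each stage. They vanish for $n>k$. For $n\le k$ they are as follows.

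- At a valve, $V_3=0$. The common value $V_1=V_2$ is $\nabla F^+$ at the root, $\nabla F^-$ at stage $k$, and $\nabla(F^++F^-)$ in between.
- At a doubler with $d=2$, $V_1=V_2=\nabla F$. Here $F=w^1-2$ on $E^{\rm in}$, $F=2(w^1-2)$ on $E^{\rm out}$, and $F$ equals $0$ and $2$ on the left and right components of $E^0$. This function is continuous on $\mathcal B$. We extend it by affine interpolation on a triangulation of the unit grid, with value $0$ at the remaining lattice points.
- At a doubler with $N=3$, $V_1=\mathbf 1_{E^{\rm in}}+2\cdot\mathbf 1_{E^{\rm out}}$, $V_2=\mathbf 1_{J_-}$ and $V_3=\mathbf 1_{J_+}$.

Two identities follow by inspection. First, for a coloured label, $K_nV_1(\omega)$ depends only on the colour $i$: it equals $K_ie_1$ if $n_0<i\le k$, and $0$ otherwise. Second,
$$V_1(\omega)=V_2(W_2)+V_3(W_3),\tag{4.5}$$
except for the flipped particles of stages $n_0$ and $k$.

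Summing over the charts of the relevant date, define
$$h_1=\nabla f_1=-\sum_\Phi K_nV_1^\Phi,\qquad\nabla f_t=\sum_\Phi K_nV_t^\Phi\quad(t\ge2).$$
These finite sums are gradients of functions in $C_b^\infty$. Write $f_2=\tilde f_2+\varphi$, where $\varphi=K_k\lambda_k^*[F^-]_k\circ\Phi^{-1}$ on the critical charts and $\varphi=0$ elsewhere.

If $N=3$, we also set
$$h_2(x_1,x_2)=\zeta(x_2)h_1(x_1)+\tilde f_2'(x_2)+\nabla_2c(x_1,x_2).$$
Here $\zeta$ is a smooth cutoff with values in $[0,1]$ and $|\zeta'|\le C/\lambda_k^*$. It vanishes on the images of $[-11,11]$ under the critical charts, and equals $1$ off the images of $[-12,12]$. This defines $H_k$.

**Step 2. Linearization.** Take an admissible coupling with $\max_t\|\Delta_t\|_p\le2r_k$ and apply (2.2). After that, enlarge the probability space to carry the particle variables of $X$. For a chart of stage $n\le k$ at date $t$, set
$$\mathcal E_\Phi=K_n\big(v\mathbf 1_{\{X_t\in\Phi\}}+\mathbf 1_{\{|\Delta_t|>u\lambda\}}\big),$$
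where $(u,v)=(\delta_n^2,\delta_n)$ for ordinary charts and $u=v=k^{2q+2-a}$ for critical charts. Since $\gamma_t(\Phi)\le Cm_n$, Markov's inequality gives
$$\|\mathcal E_\Phi\|_q\le Cvn^{a/q}+\Big(\frac{2K_n^{q-1}r_k}{u\lambda}\Big)^{p-1}.$$
For an ordinary chart, Lemma 4.2 (ii) bounds this by $Cn^{-a}+C(k^{4a}e^{-\frac12\log^2k})^{p-1}$. For a critical chart, the identity $a-a/q=2q+3$ bounds it by $Ck^{-1}+Ck^{1-p}$. Therefore
$$\sum_\Phi\|\mathcal E_\Phi\|_q=o(1).\tag{4.6}$$

For an ordinary chart, $K_nV_t^\Phi$ is bounded by $CK_n$ and has Lipschitz constant at most $CK_n/(\delta_n\lambda)$. Its oscillation on the segment $[X_t,X_t']$ is thus at most $C\mathcal E_\Phi$. Similarly,
$$\|h_1\|_\infty|\zeta(X_2')-\zeta(X_2)|\le C\mathcal E_*,$$
where $\mathcal E_*$ is the sum of $\mathcal E_\Phi$ over the critical charts.

For $\varphi$ we only need a one-sided estimate. The function $F^-=\min(w^1\chi,0)$ is a minimum of two smooth functions. Hence, for almost every $w$ and all $z$,
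$$F^-(w+z)-F^-(w)\le\nabla F^-(w)\cdot z+C\min(|z|,|z|^2).\tag{4.7}$$
By averaging, $[F^-]_k$ satisfies the same inequality everywhere.

Let $\Lambda$ be the event that $X$ is a flipped particle of stage $k$. Off $\Lambda$, we apply (4.7) to $[F^-]_k$. On $\Lambda$, the point $\Phi^{-1}(X_2)$ is within $3\sigma_k$ of $\omega$, so we apply (4.7) at $\omega$, at the cost of an error $C\sigma_k$. Put $\Gamma=K_kV_1(\omega)$ on $\Lambda$ and $\Gamma=\nabla\varphi(X_2)$ elsewhere. In both cases
$$\varphi(X_2')-\varphi(X_2)\le\Gamma\cdot\Delta_2+C\mathcal E_*|\Delta_2|+CK_k\sigma_k\lambda_k^*\mathbf 1_\Lambda.$$
The last term has expectation at most $CK_km_k\sigma_k^2\lambda_k^*=Cr_k/k$.

Combining these estimates with (2.2), (4.6) and Hölder's inequality yields
$$\mathbb E[(c+H_k)(X')-(c+H_k)(X)]\le\sum_t\mathbb E[R_t\cdot\Delta_t]+o(1)r_k+C_c\,r_k^{\min(p,2)}.\tag{4.8}$$
Here $C_c$ depends on $c$ but not on $k$, and the coefficients, evaluated at $X$, are
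$$R_1=\nabla_1c,\qquad R_2=\nabla_2c+\nabla\tilde f_2+\Gamma+h_1-h_2,\qquad R_3=f_3'+h_2.$$

**Step 3. The coefficients are small.** We already know that $R_1\simeq0$. Lemma 4.4 and the first identity of Step 1 give $h_1(X_1)\simeq-K_nV_1(\omega)$. Lemma 4.4 also gives $\nabla f_t(X_t)\simeq K_nV_t(W_t)$ for $t\ge2$.

Now apply (4.5). Its defect at the root is cancelled by (4.4), and its defect at stage $k$ is removed by the definition of $\Gamma$. Thus
$$R:=\nabla_2c+\nabla\tilde f_2+\Gamma+h_1+f_3'\simeq0.$$

If $N=2$, then $R_2=R$. If $N=3$, then $R_2=(1-\zeta)h_1+\Gamma$ and $R_3=R-R_2$. On the part $\alpha$, $R_2$ equals $R$ when $X_2$ is in a critical chart, and $0$ otherwise. On the part $\nu$, both terms of $R_2$ have norm $o(1)$ by Lemma 4.4.

Hence $R_t\simeq0$ for all $t$. Taking $n_0$ large and then $k$ large in (4.8) proves (b). $\square$

### 4.5 A Perturbation that Stops before a Valve

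**Lemma 4.5.** *Let $\rho$ be continuous, with $\rho\ge\rho_0>0$ on a compact interval $J$. Let $g\in C_c^1(\operatorname{int}J)$ satisfy $|g'|<\rho_0$. The increasing map $T$ from $\rho$ to $\rho-g'$ is a homeomorphism of $J$, and*
$$\int_y^{T(y)}\rho=g(T(y)),\qquad\int_J(T(y)-y)\rho(y)\,dy=\int_Jg.$$
*In particular $|T(y)-y|\le\|g\|_\infty/\rho_0$. If $g$ has a constant sign, then $T(y)-y$ has that sign.*

**Proof.** Both densities are positive and have the same mass. The first identity equates their distribution functions. The second compares their first moments. $\square$

**Proof of Proposition 4.1 (c).** Let $k+1$ be a large perfect square, so that stage $k$ is a doubler. Set
$$s_k=K_km_k\ell_k/k,\qquad j_n=s_k/K_n.$$
Then $s_k\to0$. By Lemma 4.2 (iii), every chart of a stage $n\le k$ at a date $t\ge2$ satisfies
$$j_n\le Cm_n\sigma_n^2\lambda/k.\tag{4.9}$$

For $i\ne0$, consider the points of the date-$1$ charts whose coordinates lie in a cell of colour $i$, at distance more than $\delta_n$ from its boundary. Let $\hat\beta_i$ be $\beta_i$ conditioned on this set, and let $\hat\beta_0=\beta_0$. Then $\beta_i\ge(1-\theta)\hat\beta_i$, and every particle with $\hat\beta_i(X_1)>0$ has colour $i$.

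We keep $X_1$ fixed and add to $\mu_{12}$ terms $\hat\beta_i\otimes\upsilon$, where $\upsilon$ is a signed measure of mass zero. We call the first moment of $\upsilon$ the *flux* given to colour $i$.

**Step 1. Pushes.** Consider a date-$2$ chart $\Phi$ of stage $n$ and a box $B$ of one of two kinds:

- a half-strip $[-\sigma_n,0]\times[0,1]^{d-1}$ or $[0,\sigma_n]\times[0,1]^{d-1}$, in an inner chart of a valve;
- $J_-$ or $J_+$, in a doubler with $N=3$.

Two colours share such a box. Their proportions $\varpi$ are $\theta$ and $1-\theta$ in the first case, and both $1/2$ in the second. Let $M=\varpi\pi m_n|B|$ be the corresponding mass.

Shrink $\Phi(B)$ about its centre by the factor $1-\theta$. This removes the layer affected by the noise, because $\delta_n=o(\sigma_n)$. For $x_2$ in the shrunken box and $\hat\beta_i(x_1)>0$,
$$1-\theta\le\frac{\alpha_{12}(x_1,x_2)\,|\Phi(B)|}{\beta_i(x_1)M}\le1+\theta.\tag{4.10}$$
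By (4.3), $\gamma_2-\alpha_2=(1+o(1))\delta_n\gamma_2(b)$ there. Lemma 4.3 then shows that $\mu_{12}(x_1,\cdot)$ is constant on this box up to a factor $1+O(\theta)$.

By rescaling a fixed profile, choose a smooth probability density $\phi$, compactly supported in the interior of the shrunken box, with
$$\phi\le\frac{1+O(\theta)}{|\Phi(B)|},\qquad|\partial_{e_1}\phi|\le\frac C{\sigma_n\lambda|\Phi(B)|}.$$
A *push* of colour $i$ by $j$, where $|j|\le j_n$, adds $-j\hat\beta_i\otimes\partial_{e_1}\phi$ to $\mu_{12}$. Its flux is $je_1$. For large $k$, (4.9) and (4.10) allow us to realize it by Lemma 4.5, applied to $\mu_{12}(x_1,\cdot)$ on each line parallel to $e_1$.

The resulting displacement has a constant direction. The first identity of Lemma 4.5 and the near-constancy of $\mu_{12}$ give
$$|\Delta_2|\le|\Delta_2|\frac{\mu_{12}}{\alpha_{12}}\le(1+O(\theta))\frac{|j|}M.\tag{4.11}$$
The push contributes exactly $|j|$ to $\mathbb E|\Delta_2|$. Its contribution to $\mathbb E|\Delta_2|^p$, which we call its *cost*, is therefore at most
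$$(1+O(\theta))|j|^pM^{1-p}.\tag{4.12}$$

**Step 2. The second date.** The following moves take place in disjoint charts.

*Valves $n<k$.* In each of the four half-strips, push colour $n+1$ by $j_n/4$ and the other colour by $-j_n/4$. By (4.12), the total cost is at most
$$(1+O(\theta))(1+\theta^{p-1})\,j_n^p(\theta m_n\sigma_n)^{1-p}.$$
This equals $(1+O(\theta))(1+\theta^{p-1})s_k^p$ at the root, and is at most $Cs_k^pn^{-p}$ at the other valves.

*Doublers $n<k$, with $N=3$.* Each column of the table determines a colour and a box at date $2$. In one chart, push the four columns by $j_n/2$, $-j_n/2$, $-j_n/2$ and $j_n/2$.

*Doublers $n<k$, with $d=2$.* The part of $\alpha$ with labels in $\mathcal B$ dominates $(1-\theta)^2$ times the untilted measure in which each $\beta_i$ is replaced by $\hat\beta_i$. We move only this submeasure. Keeping the chart and the noise, let $W_2$ travel clockwise at unit speed, for a time $\tau\le1$, along the rectangles $\partial([u,6-u]\times[u,3-u])$, $0\le u\le1$.

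This motion preserves area on $\mathcal B$. It translates $E^{\rm in}$ by $-\tau e_1$ and $E^{\rm out}$ by $\tau e_1$, and these cells have areas $2$ and $1$. Choose $\tau$ so that $2(1-\theta)^2m_n\lambda\tau=j_n$, which (4.9) permits.

In both kinds of doubler, colour $n$ receives flux $-j_ne_1$ and colour $n+1$ receives $\frac12j_ne_1=j_{n+1}e_1$. The cost is at most $Cj_n^pm_n^{1-p}\le Cs_k^pn^{-p}$.

*Stage $k$.* If $N=3$, push only the last two columns, by $-j_k$ and $j_k$. If $d=2$, use the submeasure described above and, with probability $\tau$, exchange $E^{\rm in}$ and $[0,2]\times[0,1]$ by translations, where $4(1-\theta)^2m_k\ell_k\tau=j_k$.

Colour $k$ receives flux $-j_ke_1$, and colour $k+1$ is not moved. The cost is at most
$$Cj_k\ell_k^{p-1}=Cs_k^pk^{(1-a)(p-1)}.\tag{4.13}$$

Every stage preserves the second marginal. For each nonzero colour, the fluxes from its two stages cancel. The total flux is zero because the second marginal is preserved, so colour $0$ has zero total flux as well. Hence $\mathbb E[X_2'|X_1]=X_1$. When $N=2$, the coupling is bi-causal because $X_1'=X_1$.

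**Step 3. The third date.** Let $N=3$. For each $x_1$, the map $x_2\mapsto x_2'$ of Step 2 is a bijection. We define the new transition law at $(x_1,x_2')$ by modifying the transition density $P$ of $\mu$ at $(x_1,x_2)$. Outside the pushes, we keep $P$.

In a given push, all particles have the same untilted date-$3$ law $\rho_*$. It is obtained by placing a uniform point of an interval $B'\in\{Q,J_-,J_+\}$. By (4.2),
$$P\ge(1-\theta)\frac{\alpha_{12}}{\mu_{12}}\rho_*.\tag{4.14}$$

Suppose first that $n<k$. Rescale a fixed profile in the shrunken copy of $B'$ in each chart, to obtain a smooth probability density $\hat\phi\le(1+O(\theta))\rho_*$ that depends only on $(n,B')$. Replace $P$ by $P-\Delta_2\hat\phi'$. By (4.9), (4.11) and (4.14), Lemma 4.5 applies in each chart when $k$ is large.

It gives a displacement $\Delta_3$ that has the sign of $\Delta_2$, has conditional mean $\Delta_2$, and satisfies $|\Delta_3|\le(1+O(\theta))|j|/M$. So (4.12) also bounds the cost at date $3$. The pushes that share a pair $(n,B')$ have total flux zero; for doublers this is read off the table. Thus the third marginal is unchanged.

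At stage $k$, (4.1) shows that the inner date-$3$ charts have scale $\ell_k$. In one of them, let $\phi_-$ and $\phi_+$ be the uniform densities on the images of $[\frac12,\frac32]$ and $[\frac52,\frac72]$. For both pushes, replace $P$ by
$$P+\frac{\Delta_2}{2\ell_k}(\phi_+-\phi_-).$$
For the third column, $\Delta_2\le0$ and $B'=J_+$. For the fourth, $\Delta_2\ge0$ and $B'=J_-$. So mass is removed only where (4.14) provides it, and (4.9) and (4.11) make the new density nonnegative for large $k$.

The mean again changes by $\Delta_2$, and the two changes to the third marginal cancel. We realize the change by translating mass $|\Delta_2|/(2\ell_k)$ over a distance $2\ell_k$, so its cost is bounded by (4.13).

The new law is a martingale with the required marginals. The coupling is bi-causal because $X_1'=X_1$ and the pairs $(X_1,X_2)$ and $(X_1',X_2')$ determine each other.

**Step 4. Gain and cost.** Let $\mu^k$ be the new law. Only the root pushes affect $c$. On their boxes, $\partial_{e_1}(\psi^-+\psi^+)=1$. Integration by parts therefore gives
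$$\mu^k(c)-\mu(c)=K_{n_0}j_{n_0}=s_k.$$
Summing the costs, for $t\ge2$,
$$\mathbb E|\Delta_t|^p\le s_k^p\Big((1+O(\theta))(1+\theta^{p-1})+C\sum_{n>n_0}n^{-p}+Ck^{(1-a)(p-1)}\Big).$$
Choose $\theta$ small, then $n_0$ large, and keep only large $k$. This gives (c), together with (a) and (b). $\square$

### 4.6 Scales and Completion of the Marginals

**Proof of Lemma 4.2.** We have $K_n\ge2^{n/2}$ and $\gamma_t(b)\ge e^{-C\log^2n}$, so (4.1) gives $\lambda\le e^{-n/6}$.

At a fixed date, each centre has norm $\log(i/2)$ for an integer $i\le3n^{A^3}$. This integer is even for outer charts and odd for inner charts, and it determines $n$. Thus every other centre is at distance at least $n^{-A^3}/C$, which is much larger than $\lambda$. This proves (i).

For (ii) and (iii), suppose first that $k-n\ge\sqrt k$. Then $K_k/K_n\ge2^{(\sqrt k-1)/2}$. By (4.1), both $\lambda_k^*/\lambda$ and $K_km_k\ell_k/(K_nm_n\sigma_n^2\lambda)$ are at most $(K_n/K_k)^{1/2}e^{C\log^2k}$, which suffices.

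Now suppose that $k-n<\sqrt k$. In (ii), either $n=k$ or $n$ is a doubler, so the other chart satisfies $|b|^2/(2t)\ge\frac16A^2\log^2n$. The corresponding exponent for $\lambda_k^*$ is $\frac14\log^2(k+\frac12)$. Since $m_k\le Cm_n$ and $A\ge60$, (ii) follows.

In (iii), both $n$ and $k$ are doublers, and $\log^2k-\log^2n\le C$. So corresponding charts of the two stages have comparable values of $\gamma_t(b)$. Since $K_k\ge K_n$ and $k\le2n$, (iii) follows from (4.1). $\square$

We use Strassen's theorem [13] in the following form: two finite measures on $\mathbb R^d$ with finite first moments admit a martingale coupling if their integrals are ordered on every Lipschitz convex function.

**Proof of Lemma 4.3.** Let $\gamma^*$ be $\gamma$ weighted by $\prod_t\chi_*(x_t-x_{t-1})$, where $x_0=0$. Here $\chi_*$ is an even, smooth, compactly supported cutoff with values in $[0,1]$, chosen so that $\gamma^*$ has mass at least $1-\theta$. Both $\gamma^*$ and $\gamma-\gamma^*$ are martingale measures. For large $n_0$, the marginals of $\gamma^*$ vanish on all charts. By (4.3), the densities
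$$\tilde\nu_t=\gamma_t-\alpha_t-(1-\theta)\gamma_t^*$$
are smooth and strictly positive. They have the same mass and the same first moment. We construct a smooth martingale transition from $\tilde\nu_t$ to $\tilde\nu_{t+1}$.

**Step 1. Room in the convex order.** Let $\phi$ be Lipschitz and convex. After subtracting an affine function, assume $\phi\ge0=\phi(0)$. Set $L=\gamma_{t+1}(\phi)$. The sub-mean-value inequality on unit balls and convexity give
$$\phi(x)+\operatorname{Lip}(\phi;B(x,1))\le Ce^{|x|^2}L.\tag{4.15}$$
Hence $\alpha_{t+1}(\phi)\le CL\sum_nm_ne^{C\log^2n}=o(1)L$.

The function $s\mapsto\int\phi(sz)\gamma_1(dz)$ is convex and vanishes at $0$. Since $t\le2$, it follows that $\gamma_t(\phi)\le\sqrt{2/3}\,L\le5L/6$. Writing $\tilde\nu_t=\theta\gamma_t+(1-\theta)(\gamma-\gamma^*)_t-\alpha_t$, we obtain
$$\tilde\nu_{t+1}(\phi)-\tilde\nu_t(\phi)\ge(\theta/6-o(1))L.$$
Take $\epsilon=\theta/40$. Since $\tilde\nu_t\le\gamma_t$ and $\phi*\gamma_\epsilon\ge\phi$, the same convexity gives
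$$(\tilde\nu_t*\gamma_\epsilon)(\phi)-\tilde\nu_t(\phi)\le\gamma_{t+\epsilon}(\phi)-\gamma_t(\phi)\le2\epsilon L.$$
Therefore
$$\tilde\nu_{t+1}(\phi)-(\tilde\nu_t*\gamma_\epsilon)(\phi)\ge\theta L/10.\tag{4.16}$$

**Step 2. A smooth kernel.** Fix a small $\epsilon'>0$, depending only on $p$ and $\theta$. Cover $\mathbb R^d$ by disjoint open neighbourhoods of the charts of date $t+1$, and by balls that miss these charts. By Lemma 4.2 (i), for large $n_0$ every member $U$ can be chosen with $\operatorname{diam}U\le\epsilon'\inf_Ue^{-|x|^2}$.

Let $(\psi_i)$ be a subordinate smooth, locally finite partition of unity, with at most one function for each member and with zero functions discarded. On each chart, one $\psi_i$ equals $1$. Let $a_i>0$ and $b_i$ be the mass and barycentre of $\psi_i\tilde\nu_{t+1}$. By (4.15),
$$\sum_ia_i\phi(b_i)\ge\tilde\nu_{t+1}(\phi)-C\epsilon'L.$$
For small $\epsilon'$, (4.16) shows that $\sum_ia_i\delta_{b_i}$ dominates $\tilde\nu_t*\gamma_\epsilon$ in convex order.

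Strassen's theorem provides measurable functions $g_i\ge0$ such that, almost everywhere,
$$\sum_ig_i(z)=1,\qquad\sum_ig_i(z)b_i=z,$$
and $(\tilde\nu_t*\gamma_\epsilon)(g_i)=a_i$. If several barycentres coincide, we split their mass proportionally. Define
$$P_t(x,y)=\sum_i(g_i*\gamma_\epsilon)(x)\,\frac{\psi_i(y)\tilde\nu_{t+1}(y)}{a_i}.$$
This is a martingale transition from $\tilde\nu_t$ to $\tilde\nu_{t+1}$. It is smooth because the sum is locally finite, and it is strictly positive because every $a_i>0$. On each chart, $P_t(x,\cdot)$ is proportional to $\tilde\nu_{t+1}=\gamma_{t+1}-\alpha_{t+1}$.

Finally, set
$$\nu=(1-\theta)\gamma^*+\tilde\nu_1(x_1)\prod_{t<N}P_t(x_t,x_{t+1}).$$
Then $\mu=\alpha+\nu$ has marginals $\gamma_t$. Both $\mu$ and $\gamma$ dominate $(1-\theta)\gamma^*$, whose mass is at least $1-2\theta$. This gives the bound in total variation. $\square$

## Appendix A. Discussion of One Asset and Two Dates

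In this case a hedge acts through a difference $u_1(x_1)-u_2(x_2)$. Truncating both functions at the same level cannot increase the modulus of this difference, so unbounded hedges bring no advantage. This is the step that the doublers defeat.

**Proof of Proposition 3.2.** Let $\rho$ be the density of $\mu$. Take $g\in C_c^\infty(\mathbb R^2)$ with $\int g\,dx_1=0$ and $\int g\,dx_2=0$. For small $s$, the density $\rho-s\partial_2g$ defines a martingale with the marginals of $\mu$.

Apply Lemma 4.5 for each $x_1$. It gives a bi-causal coupling with $\Delta_1=0$ and $\Delta_2/s\to g/\rho$ uniformly. By duality between $\mathbb L^p$ and $\mathbb L^q$,
$$\liminf_{r\downarrow0}\underline D(r)\ge\sup_{g\ne0}\frac{\int g\,\partial_2c\,dx}{\|g/\rho\|_{\mathbb L^p(\mu)}}=\inf_{u\in\mathcal A}\|\partial_2c-u\|_{\mathbb L^q(\mu)},$$
where $\mathcal A$ is the set of $u\in\mathbb L^q(\mu)$ with $\int ug\,dx=0$ for all such $g$.

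Each $u\in\mathcal A$ is locally integrable and satisfies $\partial_1\partial_2u=0$ in distributions. Hence $u=u_1(x_1)-u_2(x_2)$. Truncate $u_1$ and $u_2$ to $[-M,M]$. The resulting differences are dominated by $|u|$, so they converge to $u$ in $\mathbb L^q(\mu)$ as $M\to\infty$.

In (2.1), we can approximate the truncations of $-u_1$ and $u_2$ by $h_1$ and $f_2'$, and then approximate $h_1-\mathbb E[\partial_1c|X_1]$ by $f_1'$. Thus $S\le\|\partial_2c-u\|_q$ for every $u\in\mathcal A$. Together with (2.3), this proves the result. $\square$
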